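# Restarting Frank-Wolfe for Linear Programs: A Stalling Criterion and a Nearly 1/K Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

FWLP is a primal-dual method for linear programming whose steps use only the most violated dual constraint and the signs of the primal residual. Hough, who introduced it, tried restarting it from the average of its iterates and saw no gain. We ask what such a restart does to the algorithm. We assume that the linear program has an optimal solution and that the artificial bounds of FWLP are redundant. Ties may be broken arbitrarily.

For the original restart, we find the exact condition on the restart times that guarantees convergence. Every constant period violates it. We then show that restarting helps if one averages over the latest epoch only, and averages the step counter together with the iterates. The error after $K$ steps is then $\mathcal O((\log K)^C/K)$, and it is $\mathcal O(1/K)$ if the dual solution is unique. For this algorithm, the factor $1/K$ cannot be improved and some power of the logarithm is necessary. With a unique dual solution and a long enough period, two further changes at the restarts give linear convergence.

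The first rate also holds for restarted fictitious play in every finite zero-sum game. All constants, including the exponent $C$, depend on the instance and may be very large.

## 1 Introduction

First-order methods are attractive for very large linear programs because they avoid solving systems of equations. Much of their success is due to restarts. The primal-dual hybrid gradient method (PDHG) spirals around the optimal set, and restarting it from an average of its iterates cuts across the spiral [3].

The FWLP algorithm of Hough [10] takes simpler steps than PDHG. It needs no projections, and each step moves toward one vertex of a simplex and one point of a box. Experiments in [10] suggest an error of order $1/\sqrt K$ after $K$ steps, and this rate has been proved for a regularized variant [12]. Restarts were tested in [10, Section 6.5] without success.

One might explain this by saying that Frank-Wolfe steps are too coarse to benefit. The analysis of restarted PDHG rests on nonexpansiveness, and an FWLP step is not even continuous. We show that restarts can nevertheless accelerate FWLP, provided that the right quantities are averaged.

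### Outline

Sections 2 to 4 give notation, background and related work. Our results are in Section 5. Those for linear programs use Assumption 1 below.

Section 5.2 treats the restart of [10], applied at times $k_1<k_2<\cdots$. It converges for all problems and all starting points within the bounds exactly when $\sum_t(1-k_t/k_{t+1})^2=\infty$.

Section 5.3 introduces our restart. Section 5.4 proves the main result, Theorem 5.4.3: with instance-dependent constants, the gap is $\mathcal O((\log K)^C/K)$, and $\mathcal O(1/K)$ when the dual solution is unique.

Section 5.5 gives lower bounds. Section 5.6 obtains linear convergence for a modified restart, assuming a unique dual solution and a long enough period. Section 5.7 transfers the main result to matrix games.

## 2 Notation

We write $e$ for the vector of ones, $e_i$ for the $i$th unit vector, and $[v]_+$ for the positive part of $v$. The entries of $v$ indexed by a set $S$ are denoted $v_S$ or $[v]_S$. We take $\operatorname{sgn}(0)=0$.

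The letter $K$ is the total number of steps taken. The letter $k$ is the *counter*, which determines the step-size $1/(k+1)$. Constants $C,C_0,C_1,\dots$ depend only on $A,b,c,\xi,\eta$, and $C$ may change from line to line.

## 3 Background

### 3.1 The saddle point formulation

Let $A\in\mathbb R^{m\times n}$ be nonzero, and consider the pair

$$\min\{c^\top x: Ax=b,\ x\ge0\}\quad\text{(LP)},\qquad \max\{b^\top y: A^\top y\le c\}\quad\text{(DLP)}.$$

**Assumption 1.** There is an optimal pair $z^*=(x^*,y^*)$, and the parameters $\xi,\eta$ satisfy $\xi>e^\top x^*$ and $\eta>\|y^*\|_\infty$.

Let $\mathcal L(x,y)=c^\top x+y^\top(b-Ax)$, $\mathcal X=\{x\ge0:e^\top x\le\xi\}$, $\mathcal Y=[-\eta,\eta]^m$ and $\mathcal Z=\mathcal X\times\mathcal Y$. For $z=(x,y)$ and $z'=(x',y')$, define

$$\Phi(z',z)=\mathcal L(x,y')-\mathcal L(x',y).$$

This function is affine in each argument, and $\Phi(z',z)=-\Phi(z,z')$. On $\mathcal Z\times\mathcal Z$ it is bounded in absolute value by

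$$\Lambda=2\big(\xi\|c\|_\infty+\eta\|b\|_1+\xi\eta\max_j\|Ae_j\|_1\big).$$

The *primal-dual gap* of $z\in\mathcal Z$ is the nonnegative convex function

$$\rho(z)=\max_{z'\in\mathcal Z}\Phi(z',z)=c^\top x-b^\top y+\eta\|b-Ax\|_1+\xi\|[A^\top y-c]_+\|_\infty .$$

Since $c^\top x\ge (y^*)^\top Ax$ and $b^\top y=(x^*)^\top A^\top y$, strong duality gives (cf. [12, Theorem 2])

$$\rho(z)\ge(\eta-\|y^*\|_\infty)\|b-Ax\|_1+(\xi-e^\top x^*)\|[A^\top y-c]_+\|_\infty. \tag{3.1}$$

Hence both infeasibilities and $|c^\top x-b^\top y|$ are at most $C\rho(z)$. We also have

$$\rho(z)\ge\Phi(z^*,z)=(c-A^\top y^*)^\top x, \tag{3.2}$$

and the same holds for any optimal pair in $\mathcal Z$ in place of $z^*$. We call column $j$ *inactive* if $[c-A^\top y^*]_j>0$.

### 3.2 The FWLP step

A *state* is a pair $(k,z)$ with $k\ge1$ real and $z\in\mathcal Z$.

> **Algorithm 3.1** One step of FWLP [10, Algorithm 6.1].
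>
> **Input:** A state $(k,(x,y))$.
>
> 1. Choose any $i\in\operatorname{argmin}_j[c-A^\top y]_j$. Set $\hat x=\xi e_i$ if $[c-A^\top y]_i<0$, and $\hat x=0$ otherwise.
> 2. Set $x^+=(kx+\hat x)/(k+1)$.
> 3. Set $\hat y=\eta\operatorname{sgn}(b-Ax^+)$ and $y^+=(ky+\hat y)/(k+1)$.
> 4. Return $(k+1,(x^+,y^+))$.

### 3.3 Two facts about linear inequalities

**Fact 3.3.1** (Hoffman [9]). For every matrix $G$ there is a constant $C_G$ such that, whenever $\{v:Gv\le g\}$ is nonempty, every vector $d$ is within $C_G\|[Gd-g]_+\|_1$ of this set in the 1-norm.

Together with (3.1), this shows that every $z\in\mathcal Z$ is within $C\rho(z)$ of an optimal pair.

**Fact 3.3.2** (Tucker [19]). For every skew-symmetric matrix $M$ there is a probability vector $\pi$ with $M\pi\le0$ and $\pi-M\pi>0$.

## 4 Literature Review

### 4.1 Fictitious play

FWLP is an alternating form of fictitious play. Robinson [17] proved that fictitious play converges in zero-sum games, and Shapiro [18] extracted a rate whose exponent deteriorates with the dimension. In continuous time the rate is $1/t$ [8].

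In discrete time, even the rate $1/\sqrt K$ fails. This was shown with adversarial ties in [6] and without ties after the first step in [20]. Abernethy, Lazarsfeld and Wibisono [2] construct games with rate $\Theta(K^{-1/r})$ for every integer $r\ge2$.

Fast rates without regularization are known in restricted settings. Optimistic fictitious play attains $\mathcal O(1/K)$ in $2\times2$ games [14]. Markakis and Santorinaios [15] give an instance-dependent $\mathcal O(1/K)$ bound for a variant with a line search at every step. Their argument uses a margin between the best and second-best responses that is proportional to the gap. We need neither a line search nor a margin.

### 4.2 Frank-Wolfe for saddle point problems

Hammond [7] extended fictitious play to variational inequalities, and Hough [11] proved that her method converges for smooth monotone operators. Hough and Vavasis [12] obtain $\mathcal O(1/\sqrt K)$ by adding quadratic terms to the subproblems of FWLP.

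Chakrabarti, Farina and Kroer [4] solve regularized subproblems with an inner away-step Frank-Wolfe method, and obtain linear convergence in polyhedral zero-sum games. We do not improve their oracle bounds. Our subject is what restarts can do for the unregularized step.

### 4.3 Restarts

Applegate et al. [3] prove linear convergence of restarted PDHG on linear programs. The idea that averaging damps rotation also underlies the lookahead method for smooth games [5]. We know of no earlier analysis of restarts to an average for FWLP or fictitious play.

## 5 Restarting FWLP

### 5.1 Weights and energy

Call the points of $\mathcal V=\{0,\xi e_1,\dots,\xi e_n\}\times\{-\eta,0,\eta\}^m$ *atoms*. We say that Algorithm 3.1 *plays* the atom $(\hat x,\hat y)$. Define $M_{pq}=\Phi(p,q)/\Lambda$ for $p,q\in\mathcal V$. The matrix $M$ is skew-symmetric with entries in $[-1,1]$. It appears only in the analysis.

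We represent a state $(k,z)$ by *weights* $w\in\mathbb R^{\mathcal V}_+$ with $\|w\|_1=k$ and $\sum_pw_p\,p=kz$. Playing $p$ adds $e_p$ to $w$. We call $[Mw]_p$ the *score* of $p$, and

$$H(w)=\max_p[Mw]_p=k\rho(z)/\Lambda$$

the *energy*. This viewpoint is standard for fictitious play [1, 14]. We begin with two lemmas on steps without restarts.

**Lemma 5.1.1.** The atom $p$ played from weights $w$ satisfies $[Mw]_p\ge H(w)-1$.

*Proof.* Let $p=(\hat x,\hat y)$, and let $p'=(x',y')$ be any atom. The choice of $\hat x$ gives $\mathcal L(\hat x,y)\le\mathcal L(x',y)$. The vector $\hat y$ maximizes $(k+1)\mathcal L(x^+,\cdot)=k\mathcal L(x,\cdot)+\mathcal L(\hat x,\cdot)$ over $\mathcal Y$, so

$$k\mathcal L(x,y')-k\mathcal L(x,\hat y)\le\mathcal L(\hat x,\hat y)-\mathcal L(\hat x,y')=\Phi(p,(\hat x,y'))\le\Lambda .$$

Together these give $k\Phi(p',z)-k\Phi(p,z)\le\Lambda$. □

The next lemma is the argument of Robinson and Shapiro [17, 18], adapted to the error in Lemma 5.1.1. Set $\alpha=1/|\mathcal V|$.

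**Lemma 5.1.2.** There is $C_0\ge2$ such that any $\ell$ consecutive steps raise the energy by at most $C_0\ell^{1-\alpha}$.

*Proof.* Let the weights be $w^0,\dots,w^\ell$. We show by induction on $r$ that the increase is at most $a_r\ell^{1-1/r}$, for a constant $a_r$, if at most $r$ distinct atoms are played. If only $p$ is played, its score is constant, so $H(w^\ell)\le H(w^{\ell-1})+1\le[Mw^0]_p+2$. Thus $a_1=2$.

For $r>1$, cut the steps into at most $2\ell^{1/r}$ pieces of length at most $q=\lceil\ell^{1-1/r}\rceil$. Let $j$ be the end of the last piece in which $r$ distinct atoms are played, or $0$ if there is none.

If $j>0$, Lemma 5.1.1 shows that every atom in the support of $d=w^j-w^0$ has score at least $H(w^j)-2q-1$ at $w^j$. Skew-symmetry gives $d^\top Mw^j=d^\top Mw^0$, so $H(w^j)\le H(w^0)+2q+1$.

Each later piece adds at most $a_{r-1}q^{1-1/(r-1)}\le2a_{r-1}\ell^{1-2/r}$. Hence we may take $a_r=5+4a_{r-1}$. □

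### 5.2 Restarting from the running average

The restarted method displayed in [10, Algorithm 6.4] begins with $\bar z_1=z_1$, which we take in $\mathcal Z$. It obtains $z_{k+1}$ by a step from $(k,z_k)$ and sets $\bar z_{k+1}=(k\bar z_k+z_{k+1})/(k+1)$. A restart overwrites $z_{k+1}$ by $\bar z_{k+1}$. Neither the average nor the counter is reset.

**Theorem 5.2.1.** Let $k_0=1$, let the restarts occur at the indices $k_1<k_2<\cdots$, and set $h_t=1-k_t/k_{t+1}$.

(a) If $\sum_th_t^2=\infty$, then $\rho(z_k)\to0$ and $\rho(\bar z_k)\to0$.

(b) If $\sum_th_t^2<\infty$, then $z_k$ and $\bar z_k$ have a common limit. This limit is not optimal if some iterate has a positive entry on an inactive column.

*Proof.* Let $a=k_t$ and $a'=k_{t+1}$. For $a<j\le a'$, let $z_j$ denote the iterate before any overwriting. Then $z_j\in\frac aj\bar z_a+(1-\frac aj)\mathcal Z$ and $a'\bar z_{a'}=a\bar z_a+\sum_{j=a+1}^{a'}z_j$. Therefore

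$$\bar z_{a'}\in(1-\gamma_t)\bar z_a+\gamma_t\mathcal Z,\qquad \gamma_t=\frac1{a'}\sum_{j=a+1}^{a'}\Big(1-\frac aj\Big). \tag{5.1}$$

Each summand lies between $(j-a)/a'$ and $h_t$, so $h_t^2/2\le\gamma_t\le h_t^2<1$.

(a) Fix $\delta>0$. By Lemma 5.1.2 there is $C_\delta$ such that $j\rho(z_j)\le a\rho(\bar z_a)+\delta(j-a)+C_\delta$. Convexity gives

$$\rho(\bar z_{a'})\le(1-\gamma_t)\rho(\bar z_a)+\gamma_t\delta+C_\delta\sum_{j=a+1}^{a'}j^{-2}.$$

The last term is summable over $t$, while $\sum_t\gamma_t=\infty$. Thus $\limsup_t\rho(\bar z_{k_t})\le\delta$, and so $\rho(\bar z_{k_t})\to0$. Lemma 5.1.2 also gives $\rho(z_j)\le\rho(\bar z_a)+Cj^{-\alpha}$. Hence $\rho(z_k)\to0$, and $\rho(\bar z_k)\to0$ by convexity.

(b) By (5.1), the sequence $\bar z_{k_t}$ is Cauchy. Between restarts, the iterates and averages stay within $Ch_t$ of it, so they have the same limit. A primal entry that is positive at some iterate is positive at the next restart. By (5.1), it subsequently retains at least the fraction $\prod_t(1-\gamma_t)>0$ of its value. If the column is inactive, the limit has positive gap by (3.2). □

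For a constant period, or any polynomial schedule, $h_t=\mathcal O(1/t)$ and case (b) applies. Among schedules $k_t=\lceil\exp(t^a)\rceil$ with $a>0$, case (a) applies exactly when $a\ge1/2$. The cause of the failure is that an epoch of relative length $h$ makes progress of order only $h^2$.

### 5.3 Restarting the counter as well

We now average the whole vector $(k,kz)$, and only over the latest epoch.

> **Algorithm 5.1** FWLP with an averaged counter.
>
> **Input:** A point $z\in\mathcal Z$ and an integer period $\tau\ge2$. Set $k=1$ and repeat the following *epoch*.
>
> 1. From $(k^0,z^0)=(k,z)$, take $\tau$ steps of Algorithm 3.1, obtaining $(k^j,z^j)$ for $j=1,\dots,\tau$.
> 2. With $\lambda_0=\lambda_\tau=1/(2\tau)$ and $\lambda_j=1/\tau$ otherwise, restart from
> $$k=\sum_{j=0}^\tau\lambda_jk^j=k^0+\frac\tau2,\qquad z=\frac1k\sum_{j=0}^\tau\lambda_jk^jz^j .$$
> 3. If $k\rho(z)>\Lambda\tau$, double $\tau$.

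The extra work is one running sum and one evaluation of the gap per epoch.

A *stage* is a maximal sequence of epochs with the same $\tau$. An epoch with its restart adds total weight $\tau/2$, so it raises the energy by at most $\tau/2$. It follows by induction that every epoch begins with energy at most $\tau$, and every stage with energy at most $3\tau/4$. During an epoch the energy is at most $2\tau$. Since $k\ge K/2$,

$$\rho(z)\le2\Lambda\tau/k\le4\Lambda\tau/K. \tag{5.2}$$

Our task is to show that $\tau$ grows slowly.

**Scaling.** Fix a stage, divide all weights by $\tau$, and set $\varepsilon=C_0\tau^{-\alpha}$. Let $w_t$ be the scaled weights at the start of epoch $t=0,1,\dots$ of the stage. Let $w_t(s)$, $s\in[0,1]$, interpolate the steps of that epoch linearly. Then $\dot w_t(s)=e_p$ while $p$ is played, all scores are 1-Lipschitz in $s$, and

$$w_{t+1}=\int_0^1w_t(s)\,ds=w_t+\int_0^1(1-s)\,\dot w_t(s)\,ds. \tag{5.3}$$

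Lemma 5.1.2 and convexity give

$$H(w_t(s))\le H(w_t)+\varepsilon,\qquad H(w_{t+1})\le H(w_t)+\varepsilon. \tag{5.4}$$

An atom's score is constant while it is played, and $2/\tau\le\varepsilon$. So Lemma 5.1.1 gives

$$[Mw_t(s)]_p\ge H(w_t(s))-\varepsilon\quad\text{while $p$ is played}. \tag{5.5}$$

We have $H(w_0)\le3/4$, and the stage ends at the first $t$ with $H(w_t)>1$.

Take $\pi$ from Fact 3.3.2. Let $\mathcal B$ be its support and $\mathcal N=\mathcal V\setminus\mathcal B$. Since $\pi^\top M\pi=0$, we have $[M\pi]_{\mathcal B}=0$ and $[M\pi]_{\mathcal N}<0$. Let $\mathcal P$ be the polytope of probability vectors $v$ with $[Mv]_{\mathcal B}=0$. For $v\in\mathcal P$ and any $d$,

$$v^\top Md=-\sum_{p\in\mathcal N}d_p[Mv]_p,\qquad\text{so}\qquad|v^\top Md|\le\|d_{\mathcal N}\|_1. \tag{5.6}$$

**Lemma 5.3.1.** There is $C_1\ge1$ such that $\|w_{\mathcal N}\|_1\le C_1H(w)$ and $\|[Mw]_{\mathcal B}\|_\infty\le C_1H(w)$ for all $w\ge0$.

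*Proof.* We have $H(w)\ge\pi^\top Mw=\sum_{p\in\mathcal N}w_p|[M\pi]_p|\ge0$, which gives the first bound. Every score is at most $H(w)$, and the $\pi$-average of the scores is nonnegative. Hence $[Mw]_p\ge-H(w)/\pi_p$ for $p\in\mathcal B$. □

Averaging lowers the energy unless some atom stays near the top score throughout the epoch. The next lemma considers an epoch in which every atom that starts near the top stays there. It shows that little else can be played.

**Lemma 5.3.2.** There is $C_2$ with the following property. Consider an epoch in which all scores are at most $E$. Let $S\subseteq\mathcal V$ be nonempty, let $0<\beta\le1$, and let $\varepsilon\le\delta\le\beta^2/C_2$. Suppose that

- every atom in $S$ has score at least $E-\delta$ throughout the epoch, and
- every other atom has score at most $E-\beta$ at its start.

Then atoms outside $S$ are played for a total time of at most $C_2\delta/\beta$.

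*Proof.* Call a pair of subsets $(S,U)$ of $\mathcal V$ *separable* if some probability vector $v$ supported in $S$ satisfies $[Mv]_S=0$ and $[Mv]_U>0$. There are finitely many pairs. So there is a constant $\lambda>0$ such that every separable pair has such a vector with $[Mv]_U\ge\lambda$.

Cut $[0,1]$ into at most $5/\beta$ windows of length at most $\beta/4$. We show by induction that atoms outside $S$ are played for time at most $\delta/\lambda$ in each window. Consider a window starting at $s_0$. By induction, such atoms were played before $s_0$ for a time $\mu\le5\delta/(\lambda\beta)$. Let $U$ be the set of atoms outside $S$ that are played in the window, and assume $U\ne\emptyset$.

The energy is always at least $E-\delta$. By (5.5), each $p\in U$ therefore reaches a score of at least $E-2\delta$ in the window. Its score rose between times $0$ and $s_0$ by at least $\beta-2\delta-\beta/4\ge\beta/2$, provided $C_2\ge8$. Let $d$ agree with $w_t(s_0)-w_t(0)$ on $S$ and vanish elsewhere. Then

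$$[Md]_U\ge\beta/2-\mu,\qquad\|[Md]_S\|_\infty\le\delta+\mu .$$

Fact 3.3.1 gives $v'\ge0$, supported in $S$, with $[Mv']_S=0$ and $\|v'-d\|_1\le C(\delta+\mu)$. Here $\delta+\mu\le(1+5/\lambda)\beta/C_2$. If $C_2$ is large enough, it follows that $[Mv']_U>0$. Thus $(S,U)$ is separable.

Let $v$ be its vector with $[Mv]_U\ge\lambda$, and let $d'\ge0$ be the increment of the weights over the window. Scores in $S$ remain in $[E-\delta,E]$, so

$$-\delta\le v^\top Md'=-(d')^\top Mv\le-\lambda\|d'_U\|_1 .$$

This completes the induction. The total time is at most $5\delta/(\lambda\beta)$, and we take $C_2\ge5/\lambda$. □

We can now describe several consecutive epochs. Either the energy drops, or almost all of the play consists of atoms that were already near the top when the first epoch began.

**Lemma 5.3.3.** There is $C_3$ such that the following holds for every integer $L>C_3$ and all $\tau$ sufficiently large in terms of $L$. Set

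$$\zeta=\big((L+1)\sqrt\varepsilon\big)^{5^{-L}} .$$

Suppose that epochs $t,\dots,t+L-1$ belong to the stage and $H(w_{t+L})\ge H(w_t)-\sqrt\varepsilon$. Then there is $v\in\mathcal P$ with

$$\|w_{t+L}-w_t-\tfrac L2v\|_1\le C_3,$$

and every atom in the support of $v$ has score at least $H(w_t)-\zeta$ at $w_t$.

*Proof.* Renumber so that $t=0$. By (5.4), all scores in these epochs are at most $E=H(w_0)+L\varepsilon$. Set $\beta_L=(L+1)\sqrt\varepsilon$ and $\beta_j=\beta_{j+1}^{1/5}$. For large $\tau$, the numbers $\beta_L\le\dots\le\beta_0=\zeta$ are as small as we wish. Define

$$S_j=\{p:[Mw_j]_p\ge E-\beta_j\}.$$

The hypothesis on $H(w_L)$ shows that $S_L\ne\emptyset$.

Let $p\in S_{j+1}$. The function $E-[Mw_j(s)]_p$ is nonnegative and 1-Lipschitz on $[0,1]$. By (5.3), its integral is at most $\beta_{j+1}<1/2$. Its maximum is therefore at most

$$\delta_j:=\sqrt{2\beta_{j+1}}=\sqrt2\,\beta_j^{5/2}\le\beta_j .$$

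In particular $S_{j+1}\subseteq S_j$. These sets thus differ for fewer than $|\mathcal V|$ values of $j$.

When $S_{j+1}=S_j$, Lemma 5.3.2 applies with $S=S_j$, $\delta=\delta_j$ and $\beta=\beta_j$. Atoms outside $S_0$ are then played for time at most $\sqrt2C_2\beta_j^{3/2}\le1/L$. Each remaining epoch contributes total weight $1/2$. So $w_L-w_0$ has weight at most $1+|\mathcal V|/2$ outside $S_0$.

Let $d$ be the part of $w_L-w_0$ on $S_0$. Since $H(w_0),H(w_L)\le2$, Lemma 5.3.1 bounds $\|[Md]_{\mathcal B}\|_\infty$ independently of $L$. Fact 3.3.1 gives $v'\ge0$, supported in $S_0$, with $[Mv']_{\mathcal B}=0$ and $\|w_L-w_0-v'\|_1\le C_3/2$, where $C_3$ does not depend on $L$.

Since $\|w_L-w_0\|_1=L/2>C_3/2$, we have $v'\ne0$. The vector $v=v'/\|v'\|_1$ has both required properties. □

### 5.4 Convergence rate

Let $R$ be the number of vertices of $\mathcal P$ plus $|\mathcal N|$. Fix $\theta=1/(8RC_1)$ and an integer $L>4C_3/\theta$. Both are constants. We assume that $\tau$ is large enough for Lemma 5.3.3 to apply and for

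$$L\sqrt\varepsilon\le\theta/32,\qquad 64L\sqrt\varepsilon/\theta\le\zeta \tag{5.7}$$

to hold. In particular, $L\varepsilon\le\zeta$.

Group the epochs of the stage into *blocks* of $L$. Write $\tilde w_i=w_{iL}$ and $H_i=H(\tilde w_i)$ for $0\le i\le Q$, where epoch $QL$ belongs to the stage. Block $i$ runs from $\tilde w_i$ to $\tilde w_{i+1}$. It is *quiet* if $H_{i+1}\ge H_i-\sqrt\varepsilon$.

A vertex $v$ of $\mathcal P$ *leads at $i$* if $v^\top M\tilde w_i\ge H_i-\zeta$. For a quiet block $i$, the vector of Lemma 5.3.3 is a convex combination of vertices whose supports lie in its own. All of these vertices lead at $i$.

For an interval $I=[i,j]$ of indices, which comprises blocks $i,\dots,j-1$, define

$$\operatorname{gain}(I)=H_j-H_i,\qquad\operatorname{mass}(I)=\|[\tilde w_j-\tilde w_i]_{\mathcal N}\|_1 .$$

Both quantities are additive over adjacent intervals.

**Lemma 5.4.1.** Every interval satisfies $\operatorname{gain}(I)\le\operatorname{mass}(I)+2\zeta$.

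*Proof.* If $I=[i,j]$ has no quiet block, its gain is nonpositive. Otherwise let $l$ be its last quiet block, and let $v$ lead at $l$. By (5.4) and (5.6),

$$H_j\le H_l+L\varepsilon\le v^\top M\tilde w_l+2\zeta\le v^\top M\tilde w_i+\operatorname{mass}(I)+2\zeta .$$

Finally, $v^\top M\tilde w_i\le H_i$. □

This suffices when atoms of $\mathcal N$ eventually stop being played. In degenerate problems they may recur forever. The next lemma shows that they raise the energy only very slowly.

**Lemma 5.4.2.** There is $C_4$ such that $H_Q-H_0\le\frac18+\zeta\,(C_4\log(Q+2))^R$.

*Proof.* Let $F(I)$ be the set of vertices that lead at some index of $I$. Let $W(I)$ be the set of atoms of $\mathcal N$ played in its blocks. The *rank* of $I$ is $|F(I)|+|W(I)|\le R$. Set $D_r=\zeta(C_4\log(Q+2))^r$, where $C_4\ge2$ is chosen below. We prove by induction on $r$ that intervals of rank at most $r$ satisfy

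$$\operatorname{gain}(I)\le r\theta\operatorname{mass}(I)+D_r. \tag{5.8}$$

This gives the lemma, because $\operatorname{mass}([0,Q])\le C_1$ by Lemma 5.3.1.

If $F(I)=\emptyset$, there is no quiet block and the gain is nonpositive. This covers $r=0$. Now let $I=[i_0,i_1]$ have rank at most $r\ge1$, with $F=F(I)\neq\emptyset$. Set $\mu=2D_{r-1}/\theta\ge\zeta$. Call a subinterval $J$ *full* if $\operatorname{mass}(J)\le\mu$ and $F(J)=F$. Let $j$ be the largest right endpoint of a full subinterval, or $i_0$ if there is none.

*The part after $j$.* Cut $[j,i_1]$ from left to right into pieces. Each piece consists of a longest interval of mass at most $\mu$, followed by one more block if any remains.

Each of these longest intervals is either a single index or is not full. In the latter case its rank is at most $r-1$, and the induction hypothesis applies. The extra block gains at most $L\varepsilon\le D_{r-1}$. A piece $J$ with an extra block has mass greater than $\mu$, so

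$$\operatorname{gain}(J)\le(r-1)\theta\operatorname{mass}(J)+2D_{r-1}\le r\theta\operatorname{mass}(J).$$

Only the last piece can lack the extra block. Hence

$$\operatorname{gain}([j,i_1])\le r\theta\operatorname{mass}([j,i_1])+D_{r-1}. \tag{5.9}$$

If $j=i_0$, we are done.

*The part before $j$.* Let $d$ agree with $\tilde w_j-\tilde w_{i_0}$ on $\mathcal N$ and vanish on $\mathcal B$. Every $v\in F$ leads at some index $l$ of a full interval ending at $j$. By Lemma 5.4.1 and (5.6),

$$H_j\le H_l+\mu+2\zeta\le v^\top M\tilde w_j+2\mu+3\zeta .$$

Since $H_{i_0}\ge v^\top M\tilde w_{i_0}$, we obtain

$$\operatorname{gain}([i_0,j])\le v^\top Md+5\mu\qquad\text{for all }v\in F .$$

If $v^\top Md\le\theta\|d\|_1$ for some $v\in F$, adding (5.9) gives

$$\operatorname{gain}(I)\le r\theta\operatorname{mass}(I)+(1+10/\theta)D_{r-1}. \tag{5.10}$$

*The remaining case.* Otherwise $\nu=d/\|d\|_1$ is a probability vector on $W(I)$, and $\nu^\top Mv<-\theta$ for all $v\in F$. We use $\nu$ to cut all of $I$ in a different way.

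By Lemma 5.3.3, each quiet block of $I$ lowers $\nu^\top M\tilde w_i$ by at least $L\theta/2-C_3\ge L\theta/4$. Any other block raises it by at most $L/2$.

Let $n_q$ be the number of blocks that are not quiet among the first $q$ blocks of $I$. The energies $H_i$ lie in $[0,1]$, so $n_q\sqrt\varepsilon\le1+qL\varepsilon$. For $q\ge q_0:=\lceil32/(\theta\sqrt\varepsilon)\rceil$, (5.7) gives $n_q\le q\theta/16$. Therefore

$$\nu^\top M\tilde w_{i_0+q}\le1-qL\theta/4+Ln_q\le-qL\theta/8 .$$

Some atom of $W(I)$ thus has score at most $-qL\theta/8$ at this index. During the next $\lfloor q\theta/16\rfloor\ge q\theta/32$ blocks, its score stays at or below $-qL\theta/16<-\varepsilon$. By (5.5), it is not played in those blocks.

It follows that, after its first $q_0$ blocks, $I$ splits into at most $C\log(Q+2)$ intervals of rank at most $r-1$. The first $q_0$ blocks gain at most $q_0L\varepsilon\le\zeta$, by (5.7). Hence

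$$\operatorname{gain}(I)\le(r-1)\theta\operatorname{mass}(I)+\zeta+C\log(Q+2)\,D_{r-1}. \tag{5.11}$$

For a sufficiently large constant $C_4$, each of (5.10) and (5.11) implies (5.8). □

Let $\rho_K$ be the gap of the current point after $K$ steps, including the restart if one is due.

**Theorem 5.4.3.** Under Assumption 1, run Algorithm 5.1 from any point of $\mathcal Z$, with initial period $\tau_1$ and arbitrary tie-breaking.

(a) For all $K\ge3$,
$$\rho_K\le C\,\frac{\tau_1+(\log K)^C}{K}.$$

(b) If (DLP) has a unique optimal solution, there is a constant $\tau_*$ such that a period $\tau\ge\tau_*$ is never doubled. Consequently $\rho_K\le4\Lambda\max\{\tau_1,2\tau_*\}/K$.

*Proof.* (a) Suppose that a stage with large period $\tau$ ends within the first $K$ steps. Let $Q\le K$ be the largest index for which epoch $QL$ belongs to the stage. By (5.4), $H_Q>1-L\varepsilon\ge15/16$. Since $H_0\le3/4$, Lemma 5.4.2 gives

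$$\zeta\,(C_4\log(K+2))^R\ge1/16 .$$

Now $\zeta$ is a constant times a fixed negative power of $\tau$, so $\tau\le C(\log K)^C$. The current period is either $\tau_1$ or twice that of a completed stage. The claim follows from (5.2).

(b) The point $\sum_p\pi_p\,p$ has zero gap, so it is an optimal pair with dual part $y^*$. Applying (3.2) to it gives

$$\Lambda[M\pi]_p=-(c-A^\top y^*)^\top\hat x\qquad\text{for }p=(\hat x,\hat y).$$

Thus $\mathcal N$ consists of the atoms $(\xi e_j,\hat y)$ with $j$ inactive.

By uniqueness and Fact 3.3.1, $\|y-y^*\|_1\le C\rho(z)$. So there is $\rho_*>0$ such that inactive columns have positive reduced cost whenever $\rho(z)\le\rho_*$. No atom of $\mathcal N$ is played from such a point.

In epoch $t\ge1$ of a stage we have $k\ge t\tau/2$, so $\rho\le4\Lambda/t$ by (5.2). Fix a multiple $t_0$ of $L$ with $t_0\ge4\Lambda/\rho_*$. From epoch $t_0$ onward, all intervals have zero mass. By (5.4) and Lemma 5.4.1, every restart of a stage with large period satisfies

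$$H(w_t)\le H(w_0)+(t_0+L)\varepsilon+2\zeta. \tag{5.12}$$

For large $\tau$ the right-hand side is less than $1$, so the stage never ends. □

By (3.1), the same rates hold for both infeasibilities and the duality gap. Part (b) also shows that any sufficiently long constant period works when the dual solution is unique. In that case the gap never needs to be evaluated. This is the same kind of schedule that stalls in Theorem 5.2.1.

### 5.5 Lower bounds

**Proposition 5.5.1.** The following hold for Algorithm 5.1.

(a) If the starting point has a positive entry on an inactive column, then $\rho_K=\Omega(1/K)$.

(b) There are a linear program satisfying Assumption 1 and a starting point for which $\limsup_K K\rho_K/\sqrt{\log K}>0$.

*Proof.* (a) The vector $kx$ always dominates its initial value, and $k\le K+1$. Apply (3.2).

(b) Consider $\min\{x_1+x_2:x_1-x_2=0,\ x\ge0\}$, whose dual optimal set is $[-1,1]$. Take $\xi=1$ and $\eta=2$. Start from $x=(1/\sqrt2,0)$ and $y=0$, with $\tau=2$. The number $k(x_1-x_2)$ is always irrational, so the residual never vanishes.

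While $\hat x=0$, the sign of the residual is fixed. Then $ky$ moves in one direction, by $2$ per unit of counter. Suppose this continues between restarts with counters $k$ and $k'>4k$. The dual iterate $y'$ at the second restart satisfies $|k'y'|\ge2(k'-k)-2k>k'$. So $|y'|>1$, and the next step has $\hat x\ne0$.

The period is doubled only when $\tau<k\rho/\Lambda\le k$. Hence $\tau\le2k$ always, and an epoch at most doubles the counter. It follows that $\Omega(\log K)$ of the epochs completed within $K$ steps contain a step with $\hat x\ne0$. By (5.3), each adds at least $1/(2\tau)$ to $k(x_1+x_2)$, which is at most $k\rho$ by (3.2) with $y^*=0$.

Let $G_K$ be the largest value of $k\rho$ at a restart up to step $K$. All periods used so far are at most $\max\{2,2G_K/\Lambda\}$. Therefore $G_K^2=\Omega(\log K)$. Since the counter never exceeds the number of steps plus one, the claim follows. □

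In this example the dual iterate travels back and forth across the optimal set. Related behavior of unrestarted fictitious play is studied in [16].

**Remark.** Averaging the counter is essential to these rates. Suppose that we keep $\tau$ fixed and restart from the same point $z$, but leave the counter at $k^0+\tau$. The share of the starting point in $z$ after $T$ epochs is then

$$\prod_{t=0}^{T-1}\frac{1+t\tau}{1+t\tau+\tau/2}=\Theta(T^{-1/2}).$$

Under the hypothesis of part (a), the gap is $\Omega(1/\sqrt K)$.

### 5.6 Linear convergence

Proposition 5.5.1(a) attributes the rate $1/K$ to old weight on inactive columns. When the dual solution is unique, we can remove this weight and let the counter grow faster. Moving coordinates to their bounds at a restart has also been considered for PDHG [13].

**Theorem 5.6.1.** Suppose that Assumption 1 holds and (DLP) has a unique optimal solution. For every sufficiently large initial period $\tau$ there is $K_0$ with the following property. Modify Algorithm 5.1 in two ways.

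1. At one restart after step $K_0$, set $x_j=0$ for every $j$ with $[c-A^\top y]_j>k^{-1/2}$.
2. At every later restart with $k\rho(z)\le\Lambda\tau/4$, double $k$ and leave $z$ unchanged.

Then $\rho_K=\mathcal O(\sigma^K)$ for some $\sigma<1$.

*Proof.* Take $\tau\ge\tau_*$. By (5.12), the scaled energy at each restart before the deletion is at most

$$\varepsilon'=1/\tau+(t_0+L)\varepsilon+2\zeta,$$

which tends to zero as $\tau\to\infty$. Also $\|y-y^*\|_1\le C\tau/k$. So for large $K_0$, the deletion selects exactly the inactive columns. We also choose $K_0$ so that $2\Lambda\tau/k\le\rho_*$ from then on.

The deletion moves the weight of each atom $(\xi e_j,\hat y)\in\mathcal N$ to $(0,\hat y)\in\mathcal B$. Afterward $w_{\mathcal N}=0$. By Lemma 5.3.1, the energy is at most $(1+2C_1)\varepsilon'\le1/2$ for large $\tau$.

As long as epochs begin with energy at most $1$, the gap stays at most $\rho_*$, and so $w_{\mathcal N}$ remains zero. By (5.6), $v^\top Mw=0$ for all $v\in\mathcal P$. Lemma 5.3.3 then shows that a quiet block containing no doubling must begin with energy at most $\zeta<1/4$.

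Immediately after the deletion or a doubling of $k$, the energy is at most $1/2$. Form blocks starting from the next restart. Until $k$ is doubled again, each block begins with energy above $1/4$, so each completed block lowers the energy by more than $\sqrt\varepsilon$. Hence the next doubling occurs within $1+L(\varepsilon^{-1/2}+1)$ epochs. Meanwhile the energy is at most $1/2+(L+1)\varepsilon\le1$.

By induction, $\tau$ never changes, and $k$ doubles at least once in every fixed number of steps. The theorem follows from $\rho\le2\Lambda\tau/k$. □

### 5.7 Connection to fictitious play

The proof of Theorem 5.4.3(a) uses only the skew-symmetric matrix $M$ and Lemma 5.1.1. It therefore applies to Hammond's simultaneous version of FWLP [10, Algorithm 6.2], which plays an atom of maximal score.

It also applies to simultaneous or alternating fictitious play in any finite zero-sum game. There, $\mathcal L$ is the payoff, $\mathcal V$ is the set of pairs of pure strategies, and $\Lambda$ is any positive bound on $|\Phi|$. With the restarts of Algorithm 5.1, the duality gap is $\mathcal O((\log K)^C/K)$, with constants depending on the game.

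If the game has a unique equilibrium $z^*$, then $\Phi(p,z^*)<0$ for all $p\in\mathcal N$. By Lemma 5.1.1, these atoms are not played when the gap is small and the counter is large. The proof of part (b) then gives $\mathcal O(1/K)$. In particular, restarts remove the polynomial slowdowns constructed in [2, 6, 20].

## 6 Conclusions and Future Work

The effect of restarting FWLP depends on what is averaged. Returning to the running average with a constant period can stop the method short of the optimal set. Averaging the counter and the iterates over the latest epoch gives the rate $1/K$ up to a power of $\log K$ under Assumption 1. No logarithm is needed when the dual solution is unique.

These results are asymptotic. Our constants come from Hoffman bounds and from inductions over exponentially many atoms, and we have not tested Algorithm 5.1 numerically. It would be useful to know how long the period must be in practice.

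Two theoretical questions also remain. We do not know whether a single power of the logarithm suffices for all linear programs, or whether a restart as simple as that of Theorem 5.6.1 gives linear convergence when the dual solution is not unique.
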